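# Social Intelligence without Shared Labels: A Cube-Root Rate for Coarse Correlated Efficiency in Large Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Loftin, Çelikok and Oliehoek call an agent *socially intelligent* if it has low regret against every partner and its self-play payoffs meet a Pareto-optimal Nash benchmark. Their agents rely on shared action labels, and have error $O(\sqrt{\log N/T})$ over $T$ stages of a two-player game with $N$ actions. At the same rate, one can either drop the labels or raise the benchmark to Pareto-optimal coarse correlated equilibrium. We prove that one cannot do both. For a small fixed failure probability and $C\log N\le T\le\sqrt N$, the optimal error is then $\Theta((\log N/T)^{1/3})$. The lower bound holds for two players under external regret, and for $n\ge N$ players under the weaker regret relative to fictitious play. The upper bound holds in every known $n$-player game with observed actions, with $\log(nN)$ in place of $\log N$. It rests on a protocol by which players who know their IDs, but share no action labels, agree on $K$ joint actions in $K+O(\log(nN))$ stages.

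## 1 Introduction

Independently deployed agents may run the same algorithm and understand the same task while using different names for the available actions. Such agents cannot settle in advance which of two interchangeable actions to take. They must establish this through play, and the stages spent doing so count towards their regret.

The model of social intelligence in [1] gives a way to measure this cost. It requires an agent to be *consistent* (low regret against anyone) and *compatible* (efficient payoffs in self-play). The agents constructed there follow a prearranged Pareto-optimal Nash equilibrium, and fall back to a learning rule when their regret grows. This construction invites two improvements. One is to remove the shared labels in which the equilibrium is specified. The other is to measure efficiency against everything that low external regret permits, namely the coarse correlated equilibria (CCE).

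We determine how far these improvements can be taken together. For two players, external regret and a small fixed failure probability, the errors are as follows. The lower bound in the last entry assumes $C\log N\le T\le\sqrt N$.

| Benchmark | Shared labels | No shared labels |
|---|---|---|
| Nash | $O(\sqrt{\log N/T})$ [1] | $O(\sqrt{\log N/T})$ (Theorem 2) |
| CCE | $O(\sqrt{\log N/T})$ (Section 4.2, after [3, 4]) | $\Theta((\log N/T)^{1/3})$ (Theorems 1 and 3) |

The obstruction is a conflict between the two requirements. Consistency can force play to spread over $K\approx\epsilon^{-2}\log N$ different joint actions. Without labels, each of these can cost a constant amount to establish, so the horizon must be about $K/\epsilon$. Section 5 proves this against all label-free agents. It also shows that the weaker stochastic consistency of [1] offers no escape when there are at least $N$ players.

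Section 4 gives a matching agent for any number $n$ of players. The two obvious ways to agree on $K$ joint actions are to play every action once, which takes $N$ stages, and to announce actions one player at a time, which takes $nK$. Our protocol takes $K+O(\log(nN))$.

## 2 Preliminaries

There are $n\ge2$ players, each with action set $[N]$, where $N\ge2$. A game $G$ consists of payoff functions $G_i:[N]^n\to[0,1]$, extended to distributions by expectation. The game is known to all players and is repeated for $T$ stages. In the language of [1], the type space contains all such games.

An *agent* $\pi$ specifies a distribution $\pi_i(G,h)$ on $[N]$ for each player $i$, game $G$ and history $h$ of joint actions. Players know their IDs, observe all past actions, and randomize independently given the history. We write $a^t$ for the joint action at stage $t$, $h_T$ for the final history, and $p_i(h_T)$ for player $i$'s average payoff. Throughout, $\delta\in(0,1)$ and
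$$\Lambda=\ln(2nN/\delta)>2 .$$

A *relabeling* $\gamma=(\gamma_1,\dots,\gamma_n)$ is a tuple of permutations of $[N]$. It acts on joint actions, histories and distributions in the obvious way, and on games by $(\gamma G)_i(\gamma a)=G_i(a)$.

**Definition 1 (Label-free agent).** An agent is *label-free* if $\pi_i(\gamma G,\gamma h)=\gamma_i\,\pi_i(G,h)$ for all $i,G,h,\gamma$.

This is the "no common language" restriction on actions of Crawford and Haller [5]. A label-free agent behaves identically however each player privately names the actions.

## 3 Consistency and Compatibility

### 3.1 Consistent Agents

Let $\mathrm{fp}_i^t$ be the fictitious play strategy, which is uniform over the actions $b$ maximizing $\sum_{s<t}G_i(b,a^s_{-i})$. The *external* and *stochastic* regrets of [1] are
$$R_i^{\rm ext}=\max_{b\in[N]}\sum_t\big(G_i(b,a^t_{-i})-G_i(a^t)\big),\qquad R_i^{\rm sto}=\sum_t\big(G_i(\mathrm{fp}_i^t,a^t_{-i})-G_i(a^t)\big).$$

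**Definition 2 (Consistency).** An agent is *adversarially $(\delta,\epsilon,T)$-consistent* if, for every game, every $i$ and every behavior of the other players, $R_i^{\rm ext}(h_T)\le\epsilon T$ with probability at least $1-\delta$. *Stochastic* consistency uses $R_i^{\rm sto}$ instead.

At each stage, the largest cumulative payoff grows by at least the payoff of any current maximizer. Hence $R_i^{\rm sto}\le R_i^{\rm ext}$, as shown in [1], and adversarial consistency implies stochastic consistency.

### 3.2 Compatible Agents

A distribution $\mu$ on joint actions is a *CCE* if $\mathbb E_{a\sim\mu}[G_i(b,a_{-i})-G_i(a)]\le0$ for all $i$ and $b$. Thus no player has positive external regret exactly when the empirical distribution of play is a CCE. A Nash equilibrium is *efficient* if no Nash equilibrium pays every player strictly more. A CCE is *efficient* if no CCE does so.

**Definition 3 (Compatibility).** An agent is *$(\delta,\epsilon,T)$-Nash-compatible* if the following holds in self-play in every game. With probability at least $1-\delta$, there is an efficient Nash equilibrium $\mu$ such that
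$$p_i(h_T)\ge G_i(\mu)-\epsilon \tag{1}$$
for at least one player $i$. *CCE-compatibility* uses an efficient CCE instead.

For two players, Nash-compatibility is the self-play criterion of [1]. The later paper [2] requires (1) for every player. Our agents achieve (1) for every player, while our lower bounds assume it for only one.

## 4 Socially Intelligent Agents without Labels

Our agents replace the convention of [1] with a set of candidate schedules, which they narrow down during play. A *plan* is a sequence $P=(P^1,\dots,P^T)$ of joint actions. Fix $K\le T$ and a nonempty set $\mathcal C$ of plans. For $k\le K$, call the entry $(i,k)$ *open* if $P_i^k$ is not the same for all $P\in\mathcal C$. Let
$$U_i(\mathcal C)=\{P_i^k: P\in\mathcal C,\ (i,k)\text{ is open}\}.$$
One stage of the *agreement protocol* runs as follows:

1. Each player $i$ plays a uniformly random $a_i\in U_i(\mathcal C)$, or a uniformly random action if this set is empty.
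2. Everyone then updates $\mathcal C$, considering $i=1,\dots,n$ in turn. If $a_i\in U_i(\mathcal C)$ for the current $\mathcal C$, take the least $k$ such that $(i,k)$ is open and some plan has $P_i^k=a_i$, and discard the plans with $P_i^k\ne a_i$. Otherwise leave $\mathcal C$ unchanged.

The set $\mathcal C$ never becomes empty. Simultaneous proposals may conflict, but a proposal is likely to be rejected only when the proposer's options have just shrunk substantially. This gives the following bound, proved in Appendix A.

**Lemma 1.** *After $L=K+\lceil\log_2(nN/\delta)\rceil$ stages of the protocol, with probability at least $1-\delta$, all remaining plans have the same first $K$ joint actions.*

Call $P$ a *$(K,R)$-plan* for a payoff vector $v\in[0,1]^n$ if:

- at each position after the first $K$, at most one player takes an action it has not taken earlier in $P$;
- for every $t$ and $i$, the prefix of length $t$ gives player $i$ external regret at most $R$ and total payoff at least $tv_i-R$.

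Suppose that $v(G)$ is unchanged by relabeling, and that every game has a $(K,R)$-plan for $v(G)$. From each relabeling class choose one game $G^\circ$ and one such plan $P^\circ$. For $G$ in that class, the *plan agent* proceeds as follows:

1. Start from $\mathcal C=\{\gamma P^\circ:\gamma G^\circ=G\}$ and run the agreement protocol for $L$ stages.
2. At stage $L+t$, player $i$ plays uniformly from $\{P_i^t:P\in\mathcal C\}$. Discard the plans in which $P^t$ differs from the observed joint action.
3. If $\mathcal C$ becomes empty, run multiplicative weights for the remaining stages, with uniform initial weights and learning rate $\sqrt{8\ln N/T}$.

**Lemma 2.** *The plan agent is label-free. Against arbitrary partners, each player's external regret is at most $L+R+1+\sqrt{2T\Lambda}$ with probability at least $1-\delta$. In self-play, with probability at least $1-\delta$, every player's total payoff is at least $Tv_i(G)-L-R$.*

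The proof is in Appendix B. We obtain plans by sampling, as in [9, 10]. For a CCE $\mu$, consider the *test functions*
$$a\mapsto G_i(b,a_{-i})-G_i(a)\qquad\text{and}\qquad a\mapsto G_i(\mu)-G_i(a).$$
There are fewer than $2nN$ of them. Each takes values in $[-1,1]$ and has mean at most zero under $\mu$. For one test function and at most $k$ independent samples from $\mu$, the maximal form of Hoeffding's inequality [12] gives
$$\Pr[\text{some partial sum exceeds }x]\le e^{-x^2/(2k)}. \tag{2}$$

### 4.1 The CCE Benchmark

**Theorem 1.** *For all $n,N,T,\delta$ and $\epsilon=8(\Lambda/T)^{1/3}$, there is a label-free agent that is adversarially $(\delta,\epsilon,T)$-consistent and is both $(\delta,\epsilon,T)$-CCE-compatible and $(\delta,\epsilon,T)$-Nash-compatible.*

Put $r=(\Lambda/T)^{1/3}$. We may assume $r\le1$, so that $2<\Lambda\le rT$. In each representative game, fix an efficient Nash equilibrium. Among the CCE that pay every player at least as much, let $\mu$ maximize the sum of payoffs. Then $\mu$ is an efficient CCE, and its payoff vector $v$ meets both benchmarks.

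Let $K=\lceil rT\rceil$. By (2) and a union bound, there are $K$ joint actions over which every test function averages at most $\sqrt{2\Lambda/K}\le\sqrt2\,r$. Repeating them cyclically gives a $(K,R)$-plan for $v$ with $R=\sqrt2\,rT+K$. Since $K\le1.5rT$ and $L\le K+1.5\Lambda$,
$$L+R+1+\sqrt{2T\Lambda}\le(5+2\sqrt2)\,rT\le 8rT.$$
Lemma 2 completes the proof. $\square$

### 4.2 Recovering the Square-Root Rate

A Nash equilibrium can be sampled one player at a time, so almost no agreement is needed.

**Theorem 2.** *For all $n,N,T,\delta$ and $\epsilon=6\sqrt{n\Lambda/T}$, there is a label-free agent that is adversarially $(\delta,\epsilon,T)$-consistent and $(\delta,\epsilon,T)$-Nash-compatible.*

We may assume $n\Lambda\le T$. Let $s$ be an efficient Nash equilibrium and draw $P^1\sim s$. At each position $t\ge2$, the player $i\equiv t\pmod n$ redraws its action from $s_i$, and the others repeat theirs.

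Within one residue class modulo $n$, the joint actions are independent samples from $s$, and there are at most $2T/n$ of them. Apply (2) with $x=\sqrt{8T\Lambda/n}$ to every class and test function. The total failure probability is below $2n^2Ne^{-2\Lambda}<1$. Hence there is a $(1,R)$-plan for the payoffs of $s$ with $R=\sqrt{8nT\Lambda}$. As $\sqrt{nT\Lambda}\ge2\Lambda>4$, the regret and payoff losses in Lemma 2 are at most $6\sqrt{nT\Lambda}$. $\square$

With shared labels, the square-root rate also holds for the CCE benchmark, by the schedule-and-fallback method of [3, 4]. Sampling $T$ times from an efficient CCE gives a plan whose test sums are at most $\sqrt{2T\Lambda}$ on every prefix. The players follow this one plan from the start and switch to multiplicative weights after any deviation. This yields $\epsilon\le4\sqrt{\Lambda/T}$.

## 5 Lower Bounds

In this section $C$ is a sufficiently large absolute constant, and
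$$C\ln N\le T\le\sqrt N,\qquad \delta\le1/50. \tag{3}$$
Set
$$d=\lfloor\tfrac14\log_2N\rfloor,\qquad \rho=(d/T)^{1/3},\qquad m=\lceil\rho^{-2}\rceil,\qquad M=dm.$$
Taking $C$ large makes $N$ and $d$ as large, and $\rho$ as small, as we need. We have $M\ge\rho T\ge d$ and $m\le2\rho^{-2}\le2N^{1/3}$.

The $M$ elements of $[d]\times[m]$ are called *sites*. In both of our games, players 1 and 2 have *work* actions $(j,\sigma)$, where $j$ is a site and $\sigma\in\{0,1\}$. The two players *match* if they take the same work action. Payoffs depend on the bits $\sigma$ only through whether there is a match. A site is *visited* once either player has worked there.

The first lemma, proved in Appendix C, says that visiting many sites requires many failures.

**Lemma 3.** *Let a label-free agent play such a game against itself. Let $B_0$ count the stages in which at least one of players 1 and 2 works but they do not match. The probability that $B_0\le M/32$ and more than $M/2$ sites are visited is at most $e^{-M/10}$.*

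Next we make it costly to visit few sites. By [13], there is a list $X$ of at most $8m^2$ vectors in $\{\pm1\}^m$ such that a uniformly random $\chi\in X$ has unbiased, four-wise independent coordinates. For $\chi\in X$ and $b\in[d]$, define a function on sites by
$$g_{\chi,b}(b',l)=\chi_l\,\mathbf 1[b'=b]-\frac1M\sum_{l'=1}^m\chi_{l'}.$$
Each $g_{\chi,b}$ has mean zero over the sites, and $\sum_b|g_{\chi,b}(j)|\le2$ at every site $j$. The following is proved in Appendix D.

**Lemma 4.** *If a distribution $q$ is supported on at most $M/2$ sites, then at least $1/12$ of the $\chi\in X$ satisfy $\sum_b|\mathbb E_q\,g_{\chi,b}|\ge\rho/5$.*

### 5.1 Adversarial Social Intelligence

**Theorem 3.** *Assume (3), and let $n\ge2$. Every label-free agent that is adversarially $(\delta,\epsilon,T)$-consistent and $(\delta,\epsilon,T)$-CCE-compatible has $\epsilon\ge10^{-4}(\ln N/T)^{1/3}$.*

Both requirements weaken as $\epsilon$ grows, and $d\ge\frac14\ln N$. It therefore suffices to rule out $\epsilon=\rho/4000$.

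**The game.** Besides working, players 1 and 2 may place a *bet* $(\chi,u)\in X\times\{\pm1\}^d$. Each is paid as follows, with its own action indexing the rows.

| | Other works at $(j,\sigma)$ | Other bets |
|---|---|---|
| Work | $3/4$ if they match, otherwise $0$ | $0$ |
| Bet $(\chi,u)$ | $\frac34+\frac1{16}\sum_bu_b\,g_{\chi,b}(j)$ | $1/4$ |

This uses at most $2M+8m^22^d\le N$ actions, and the rest are copies of a bet. Any further players have no influence on payoffs and receive the payoff of player 1.

Call a joint action *good* if players 1 and 2 match, *idle* if neither works, and *bad* otherwise. An equal mixture of the bets $(\chi,u)$ and $(\chi,-u)$ earns $3/4$ against work and $1/4$ against a bet. Let $D(a)$ be the sum of the two players' gains from switching unilaterally to this mixture. Then $D=0$ on good and idle joint actions. It equals $3/2$ when both work without matching, and is at least $\frac14-\frac18$ when exactly one works. Thus
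$$D(a)\ge\tfrac18\,\mathbf 1[a\text{ is bad}]. \tag{4}$$

A CCE has $\mathbb ED\le0$, so it puts no weight on bad joint actions. It therefore pays everyone $\frac14+\frac12\Pr[\text{good}]$. Matching on a uniformly random work action is a CCE, because each $g_{\chi,b}$ has mean zero. Hence every efficient CCE pays everyone $3/4$.

**Self-play visits few sites.** With probability at least $1-3\delta$, players 1 and 2 both have regret at most $\epsilon T$, and some player averages at least $\frac34-\epsilon$. Let $B$ and $Q$ count the bad and idle stages. On this event, summing (4) gives $B\le16\epsilon T$. No player's total payoff exceeds $\frac34T+\frac18B-\frac12Q$, so $Q\le6\epsilon T$.

Now $B_0\le B\le M/32$. By Lemma 3, the following holds with probability at least $1-3\delta-e^{-M/10}\ge\frac12$:
$$B\le16\epsilon T,\quad\text{at least }T/2\text{ stages are good},\quad\text{at most }M/2\text{ sites are visited}. \tag{5}$$

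**Some bet is profitable.** Assume (5), and let $q$ be the empirical distribution of sites over the good stages. Take $\chi$ from Lemma 4, and choose each $u_b$ to agree in sign with $\mathbb E_q\,g_{\chi,b}$. By always placing this bet, player 1 would gain at least $\frac T2\cdot\frac\rho{80}$ over the good stages. It would lose nothing on idle stages and at most $1/4$ on each bad stage. Therefore
$$R_1^{\rm ext}\ge\frac{\rho T}{160}-4\epsilon T>\epsilon T$$
with probability at least $1/2$, contradicting consistency. $\square$

### 5.2 Stochastic Social Intelligence

This argument does not bound stochastic regret. The players might keep several bets nearly tied, so that fictitious play repeatedly picks the wrong one. We prevent this by distributing the bets among many players whose ties occur at different thresholds.

**Theorem 4.** *Assume (3), and let $n\ge N$. Every label-free agent that is stochastically $(\delta,\epsilon,T)$-consistent and $(\delta,\epsilon,T)$-CCE-compatible has $\epsilon\ge10^{-4}(\ln N/T)^{1/3}$.*

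Again we rule out $\epsilon=\rho/4000$. Since $\rho T\ge d$, we may assume $\epsilon T\ge2$.

**The game.** Let $\lambda_0=\rho/(20d)$ and $J=\lceil\rho^{-4/3}\rceil$. The *fees* are the numbers $\lambda_0(1+l/J)$ for $l=0,\dots,J-1$, so each fee $\lambda$ satisfies $\lambda d\le\rho/10$. There is one *auditor* for each pair $(\chi,\lambda)$ with $\chi\in X$. This requires at most $64\rho^{-16/3}\le64N^{8/9}\le n-2$ players. Any further players are treated as before.

An auditor chooses a stake $u\in\{-1,0,1\}^d$. Players 1 and 2 either work or *quit*. Action sets are filled to size $N$ with copies of the zero stake or of quitting. A joint action is now *good* if players 1 and 2 match and every stake is zero, *idle* if both quit, and *bad* otherwise. The payoffs are:

- A working player earns $3/4$ if the joint action is good, and $0$ otherwise.
- A quitting player earns $3/4$ if the other works, and $1/4$ if the other quits.
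- If players 1 and 2 match at site $j$, auditor $(\chi,\lambda)$ earns
$$\frac34+\frac1{24}\sum_b\big(u_b\,g_{\chi,b}(j)-\lambda|u_b|\big)\in\Big[\frac58,\frac78\Big].$$
Without a match it earns $0$.

Quitting is weakly dominant, and on a bad joint action the two players' gains from quitting sum to at least $1/4$. So a CCE puts no weight on bad joint actions. Matching on a uniformly random work action, with zero stakes, is a CCE. It follows as before that every efficient CCE pays everyone $3/4$.

**Self-play visits few sites.** For players 1 and 2, fictitious play earns less than quitting only when a work action that was tied with quitting falls behind, which is permanent. After the first stage, at most one work action is still tied. Fictitious play therefore earns less than quitting in at most two stages.

If both stochastic regrets are at most $\epsilon T$, it follows that $B/4\le2\epsilon T+4\le4\epsilon T$. The payoff bound $\frac34T+\frac18B-\frac12Q$ holds for every player here too. The earlier argument thus gives (5) with probability at least $1/2$.

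**Many auditors have large regret.** Assume (5), and define $q$ as before. For each $\chi$ satisfying the inequality of Lemma 4, and each fee, the stake $u_b=\operatorname{sign}(\mathbb E_q\,g_{\chi,b})$ shows that
$$R^{\rm ext}_{(\chi,\lambda)}\ge\frac T2\cdot\frac1{24}\Big(\frac\rho5-\frac\rho{10}\Big)-\frac B4\ge\frac{\rho T}{480}-4\epsilon T.$$
The next lemma, proved in Appendix E, transfers this bound to stochastic regret.

**Lemma 5.** *For every history and every $\chi\in X$, at least half of the fees $\lambda$ satisfy $R^{\rm ext}_{(\chi,\lambda)}-R^{\rm sto}_{(\chi,\lambda)}\le1200\rho^{4/3}T$.*

For large $C$ this gap is at most $\rho T/2000$. On (5), at least $1/24$ of the auditors therefore have
$$R^{\rm sto}\ge\Big(\frac1{480}-\frac1{1000}-\frac1{2000}\Big)\rho T>\epsilon T.$$
By averaging, some fixed auditor exceeds $\epsilon T$ with probability at least $1/48>\delta$. This contradicts consistency. $\square$

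## 6 Discussion

Fix $\delta\le1/50$ and let $n$ be at most polynomial in $N$. In the range (3), Theorems 1, 3 and 4 determine the optimal error of a label-free, CCE-compatible agent as $\Theta((\log N/T)^{1/3})$. This holds under adversarial consistency for $n\ge2$, and under stochastic consistency for $n\ge N$.

The lower bounds use consistency only in self-play, so a better fallback rule cannot avoid them. The target in Theorem 4 is also a correlated equilibrium, so that theorem holds for efficient correlated equilibria as well.

Some upper limit on $T$ is necessary. If every player first plays each of its actions once, the order of play supplies shared labels, and the error becomes $O(N/T+\sqrt{\Lambda/T})$. The cube-root rate concerns games that are too large to label in this way.

Two cases are left open. We do not know the optimal rate for two stochastically consistent players. For the Nash benchmark, we do not know whether the factor $\sqrt n$ in Theorem 2 can be removed. We also make no claim of computational efficiency.

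## 7 Related Work

The consistency and compatibility criteria, stochastic regret, and the fallback design are taken from [1], which builds on the criteria of Powers and Shoham [14]. The follow-up [2] studies how an outsider can learn a population's conventions from data when payoffs are private. Monnot and Piliouras [3] and Brown, Schneider and Vodrahalli [4] show that no-regret learners can reach any chosen CCE, using constructions that presuppose shared labels.

Crawford and Haller [5] introduced the use of past play to break the symmetries of a coordination game. Kuusisto and Rönnholm [6] show that every two-player win-lose coordination game can be solved in fewer than three expected stages, even without player IDs. There, one successful joint action is enough. Consistency can require many, which is the source of our lower bounds. Hu et al. [7] and Treutlein et al. [8] study label-free coordination with common payoffs. As in [8], our players share an algorithm, including its choices among inequivalent solutions.

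Several of our tools adapt known ideas. Sparse approximate equilibria come from [9, 10], and Lemma 4 is a variant of known lower bounds on their support size [9, 11]. The random proposals in the agreement protocol resemble randomized distributed coloring [15]. Lemma 5 uses Hannan's idea that perturbation stabilizes fictitious play [16], with the perturbation spread across players. Cube-root rates also arise in partial monitoring [17], where a learner pays to observe payoffs. Here all payoffs and actions are known, and the players pay only to agree.

## 8 Conclusions

For two players, the square-root guarantee of [1] survives the removal of shared labels, and it survives the move to the CCE benchmark. In large games satisfying (3), making both changes raises the optimal error under external regret to $\Theta((\log N/T)^{1/3})$. A single label-free agent attains the corresponding upper bound in every game, with only logarithmic dependence on the number of players.

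## Appendices

### A Proof of Lemma 1

Fix a player $i$. Call a stage a *hit* if $a_i\in U_i(\mathcal C)$ when the update reaches $i$, and a *miss* otherwise. Let $w_t$ be the size of $U_i(\mathcal C)$ after $t$ stages, let $f_t$ be the number of misses so far, and put
$$Z_t=w_t\,2^{f_t}.$$
Discarding plans cannot enlarge $U_i(\mathcal C)$. In particular, $Z_t=0$ implies $Z_{t+1}=0$.

Suppose $w_t>0$. Condition on the history and on the next actions of players $1,\dots,i-1$. These determine the set $U_i(\mathcal C)$ at the moment the update reaches $i$. Write its size as $pw_t$, with $p\in[0,1]$. Player $i$'s action is still uniform on the set of size $w_t$, so it hits with probability $p$. In either case $w_{t+1}\le pw_t$. The conditional expectation of $Z_{t+1}$ is therefore at most
$$p\big(p+2(1-p)\big)Z_t=p(2-p)Z_t\le Z_t.$$
Hence $\mathbb EZ_L\le Z_0\le N$.

Each hit permanently closes one of player $i$'s $K$ entries. If one is still open after $L$ stages, then $w_L\ge1$ and $f_L\ge L-K$, so $Z_L\ge nN/\delta$. By Markov's inequality this has probability at most $\delta/n$. A union bound over the players finishes the proof. $\square$

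### B Proof of Lemma 2

Replacing $G$ by $\gamma G$ replaces the initial set $\mathcal C$ by $\gamma\mathcal C$. The sampling and update rules use only player IDs, positions and equality of actions, so they commute with $\gamma$. So does multiplicative weights from uniform initial weights. The agent is thus label-free. Moreover, every plan in $\mathcal C$ is a $(K,R)$-plan for $v(G)$, with the same pattern of repeated actions as $P^\circ$. The remaining claims are trivial if $L\ge T$, so assume $L<T$.

External regret is subadditive over consecutive segments of play. The agreement protocol contributes at most $L$. While $\mathcal C$ stays nonempty, subsequent play is a prefix of one of its plans, and contributes at most $R$. The stage that empties $\mathcal C$ contributes at most $1$.

Over at most $T$ stages against adaptive partners, multiplicative weights with our learning rate has realized regret at most
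$$\sqrt{(T/2)\ln N}+\sqrt{(T/2)\ln(1/\delta)}\le\sqrt{2T\Lambda}$$
with probability at least $1-\delta$ [17, Theorem 2.2 and Lemma 4.1]. Applying this conditionally on the history at the switch gives the regret bound.

In self-play, suppose the event of Lemma 1 occurs. The first $K$ positions are then played without conflict. At a later position, all surviving plans agree on the earlier positions. They therefore agree on the action of every player who repeats an earlier action. The one remaining player, if there is one, takes its action from some surviving plan, and that plan survives again.

Thus $\mathcal C$ never empties, and player $i$ earns at least $(T-L)v_i-R\ge Tv_i-L-R$. $\square$

### C Proof of Lemma 3

Suppose site $j$ is unvisited. Exchanging $(j,0)$ and $(j,1)$ for both players 1 and 2 fixes the game and the history. A label-free player 1 therefore gives these two actions equal probability.

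Call a stage an *attempt* if both players work at the same unvisited site. The players randomize independently, so given the past and given that an attempt occurs, they match with probability exactly $1/2$. Let $A_t$ and $F_t$ count the attempts and the failed attempts in the first $t$ stages. Since $\frac43(\frac12+\frac14)=1$, the process $(4/3)^{A_t}2^{-F_t}$ is a martingale with mean $1$.

A site is first visited either in an attempt or in a stage counted by $B_0$. So at most $A_T+2B_0$ sites are visited, and also $F_T\le B_0$. On the event in the lemma we have $A_T\ge7M/16$ and $F_T\le M/32$, which gives
$$(4/3)^{A_T}2^{-F_T}\ge\exp\Big(M\big(\tfrac7{16}\ln\tfrac43-\tfrac1{32}\ln2\big)\Big)\ge e^{M/10}.$$
Markov's inequality proves the claim. $\square$

### D Proof of Lemma 4

Let $z$ be $q$ minus the uniform distribution on sites, and split it into blocks $z_1,\dots,z_d\in\mathbb R^m$. Then $\mathbb E_q\,g_{\chi,b}=\langle\chi,z_b\rangle$. At least half the entries of $z$ equal $-1/M$, and its entries sum to zero, so $\|z\|_1\ge1$. By Cauchy–Schwarz,
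$$W:=\sum_b\|z_b\|_2\ge\frac1{\sqrt m}\ge\frac\rho{\sqrt2}.$$

Four-wise independence gives $\mathbb E\langle\chi,z_b\rangle^2=\|z_b\|_2^2$ and $\mathbb E\langle\chi,z_b\rangle^4\le3\|z_b\|_2^4$. Hölder's inequality then gives $\mathbb E|\langle\chi,z_b\rangle|\ge\|z_b\|_2/\sqrt3$.

Put $Y=\sum_b|\langle\chi,z_b\rangle|$. We have $\mathbb EY\ge W/\sqrt3$, and $\mathbb EY^2\le W^2$ by Minkowski's inequality. The Paley–Zygmund inequality yields
$$\Pr\big[Y\ge\tfrac12\mathbb EY\big]\ge\frac{(\mathbb EY)^2}{4\,\mathbb EY^2}\ge\frac1{12}.$$
Finally, $\frac12\mathbb EY\ge\rho/(2\sqrt6)\ge\rho/5$. $\square$

### E Proof of Lemma 5

The difference $R^{\rm ext}-R^{\rm sto}$ is the total payoff of the best fixed action minus that of fictitious play. Stages without a match pay an auditor zero whatever it does, so we ignore them.

Let $j_1,j_2,\dots$ be the sites of the matches, and put $S_{k,b}=\sum_{l\le k}g_{\chi,b}(j_l)$. These sums do not depend on $\lambda$. After $k$ matches, define the *score* of a value $u_b\in\{-1,0,1\}$ in coordinate $b$ as
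$$u_bS_{k,b}-\lambda k|u_b|.$$
Every stake used by fictitious play maximizes the score in each coordinate. Let $\ell_{k,b}\ge0$ be the expected amount by which the value it selects after $k$ matches trails the best value after $k+1$ matches. Telescoping gives
$$R^{\rm ext}-R^{\rm sto}=\frac1{24}\sum_{k,b}\ell_{k,b}\le\sum_{k,b}\ell_{k,b}.$$

One match changes the difference between two scores by at most $2|g_{\chi,b}(j_{k+1})|+2\lambda_0$. This quantity bounds $\ell_{k,b}$, and its sum over $b$ is at most $5$.

The three scores are $0$, $|S_{k,b}|-\lambda k$ and $-|S_{k,b}|-\lambda k$. If $\big||S_{k,b}|-\lambda k\big|>5$, the best value leads by more than $5$, so $\ell_{k,b}=0$. For $k\ge1$, the fees with $\ell_{k,b}>0$ therefore lie in an interval of length $10/k$. Fees are spaced $\lambda_0/J$ apart, so the fraction of such fees is at most
$$\min\Big\{1,\frac{10}{\lambda_0k}\Big\}+\frac1J\le\Big(\frac{10}{\lambda_0k}\Big)^{2/3}+\frac1J.$$

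Since $\sum_{k\le T}k^{-2/3}\le3T^{1/3}$, the average of $R^{\rm ext}-R^{\rm sto}$ over the fees is at most
$$5\Big(1+\frac TJ+3T\Big(\frac{10}{\lambda_0T}\Big)^{2/3}\Big)\le600\rho^{4/3}T.$$
Here we used $10/(\lambda_0T)=200\rho^2$, $J\ge\rho^{-4/3}$ and $\rho^{4/3}T\ge1$. The difference is nonnegative, so by Markov's inequality it is at most $1200\rho^{4/3}T$ for at least half of the fees. $\square$
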